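\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Approximability of Controlled Islanding and Reconnection with Synchronization Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled islanding contains a fault by cutting a network into islands, shedding some of them, and reconnecting the others. We study how well the cheapest such strategy can be approximated when every surviving component must synchronize. The healthy nodes have identical one-sided Lipschitz dynamics, the couplings are linear and diffusive with weights of either sign, and opening an edge costs its absolute weight. Synchronization is then certified by a lower bound $\lambda$ on algebraic connectivity. We allow an algorithm to miss $\lambda$ by a fixed fraction $\epsilon$, and we write $\rho=\Delta/\lambda$, where $\Delta\geq\lambda$ bounds the absolute weighted degree per unit mass. Assuming $\mathrm{P}\neq\mathrm{NP}$, we identify three regimes. For positive weights and shedding prices at most $\sqrt{\lambda\Delta}$ per unit mass, the best polynomial-time ratio is $\Theta_\epsilon(\sqrt{\rho})$. For signed weights and fully refunded reconnection, it is $\Theta_\epsilon(\rho)$. Neither ratio depends on the number of nodes $N$ or on the number of islands. For signed weights and any fixed partial refund, no ratio $N^{1-\zeta}$ with $\zeta>0$ is possible, even for bounded $\rho$. The last bound also applies to the islanding and reconnection problem of Cheng and Clark, in which islands must converge to the origin.
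\end{abstract}

\section{Introduction}
\label{sec:introduction}

The couplings that keep a network synchronized also carry faults from one node to the next. An operator can stop this spread by opening edges and abandoning part of the network. However, each opened edge may have been holding healthy nodes together, so one cut can force further cuts. A useful islanding method should therefore guarantee two things: the surviving components are stable, and the loss is comparable to the smallest possible loss.

Cheng and Clark \cite{cheng2026} formulate this task in two stages. The network is first divided into stable and unstable islands. Some edges between stable islands are then restored, which refunds part of their cost. They encode Lyapunov conditions in a supermodular objective and minimize it by local search. For fixed samples of the state space, they bound the value reached by the average of the optimum and the value of a supermodular extension at the empty set. This does not bound the ratio of the cost to the optimal cost. They also name synchronization as a requirement that remains to be treated.

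This paper asks when a multiplicative guarantee is possible and how good it can be. We use the two-stage cost of \cite{cheng2026}, with edge prices equal to absolute weights, for identical nonlinear nodes under linear diffusive coupling. As in the experiments of \cite{cheng2026}, a faulty edge may have negative weight. We compare with the cheapest strategy whose components have algebraic connectivity at least $\lambda$, and we require $(1-\epsilon)\lambda$ of the output. The answer is governed by $\rho=\Delta/\lambda$, where $\Delta$ is the larger of $\lambda$ and the maximum absolute weighted degree per unit mass. We prove the following, with all lower bounds conditional on $\mathrm{P}\neq\mathrm{NP}$.
\begin{itemize}
\item For each fixed $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm has ratio $O_\epsilon(\sqrt\rho)$ when the weights are positive and shedding a healthy node costs at most $\sqrt{\lambda\Delta}$ per unit mass. With arbitrary shedding prices, it has ratio $O_\epsilon(\rho)$ if the weights are positive or reconnection is fully refunded (Theorem~\ref{thm:algorithm}).

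\item The order $\sqrt\rho$ for positive weights and the order $\rho$ for signed weights are optimal. The slack $\epsilon$ is also necessary: without it, even the ratio $2^N$ is unattainable for positive weights and $\rho\leq12$ (Theorem~\ref{thm:tight}).

\item With signed weights and a fixed partial refund, no ratio $N^{1-\zeta}$ with $\zeta>0$ is attainable, even for $\rho\leq73$. The same reduction shows that Problem~1 of \cite{cheng2026} has no such ratio on the linear networks studied there (Theorem~\ref{thm:partial}).
\end{itemize}
Thus, when edges can be faulty, the refund for reconnection decides whether a size-independent guarantee exists. The constant in our upper bounds is $\exp(O(\epsilon^{-2}))$. The results concern worst-case complexity, and we report no numerical experiments.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preliminaries} sets up the model. Section~\ref{sec:formulation} states the problem and its convex relaxation. Section~\ref{sec:rounding} rounds the relaxation, Section~\ref{sec:hardness} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

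\section{Related Work}
\label{sec:related}

Islanding methods for power systems use slow coherency \cite{you2004}, spectral clustering \cite{ding2013}, weak submodularity \cite{liu2019}, and mixed-integer programming; see the survey \cite{han2026}. The closest work is \cite{cheng2026}, from which we take the two-stage model and the form of the cost. Approximability has been studied for the different problem of distribution network reconfiguration \cite{wallisch2026}. Signed networks have been stabilized by selecting input nodes \cite{clark2018}, whereas we may only remove nodes and edges. The use of algebraic connectivity to certify synchronization is classical \cite{wu1995}.

For positive weights, our problem is a spectral version of the bicriteria clustering of Kannan, Vempala, and Vetta \cite{kannan2004}, whose guarantees lose logarithmic factors in both criteria. Expander decompositions \cite{saranurak2019,bansal2026} bound the cut by a fraction of the total weight, which can far exceed the optimum. Oveis Gharan and Rezaei \cite{gharan2015} approximate the largest single induced expander, and Kun \cite{kun2016} characterizes sequences of regular graphs that are close to unions of expanders. Guarantees stated in terms of edge expansion do not suffice here. Passing from algebraic connectivity to expansion and back through Cheeger's inequality loses a factor of order $\rho$ in the margin, and expansion does not control a signed Laplacian.

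Our proofs use several known ideas. Pricing an edge by the total variation distance between label distributions comes from metric labeling \cite{kleinberg2002}. We bound eigenvalues by Dobrushin's coefficient \cite{dobrushin1956}. Our repair step plays the role of the trimming step of Saranurak and Wang \cite{saranurak2019}, with their flow problem replaced by an obstacle problem similar to that of the divisible sandpile \cite{levine2010}. Its analysis uses the ground state transform \cite{keller2018} and a weighted eigenfunction estimate in the style of Agmon \cite{agmon1982}.

\section{Preliminaries}
\label{sec:preliminaries}

We first fix notation and the network model, and then collect the standard facts used later.

\subsection{Notation}

A network is an undirected graph $(\V,\E)$ with $N$ nodes, node masses $m_i>0$, and nonzero edge weights $w_{ij}=w_{ji}$. We set $w_{ij}=0$ on nonedges. The network is \emph{cooperative} if all edge weights are positive. For $U\subseteq\V$ and $A\subseteq\E$, let $m(U)=\sum_{i\in U}m_i$ and $|w|(A)=\sum_{(i,j)\in A}|w_{ij}|$, with each edge counted once. The edges inside $U$ form $\E(U)$, and those with exactly one endpoint in $U$ form $\partial U$.

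For $f\in\R^U$ and $A\subseteq\E(U)$, define
\[
\|f\|^2=\sum_{i\in U}m_if_i^2,\qquad
\bar f=\frac{1}{m(U)}\sum_{i\in U}m_if_i,\qquad
\Var(f)=\|f-\bar f\|^2,\qquad
Q_A(f)=\sum_{(i,j)\in A}w_{ij}(f_i-f_j)^2 .
\]
We call $Q_A(f)$ the energy of $f$. We abbreviate $Q_{\E(U)}$ to $Q_U$, and write $Q_U^+$ for the part due to positive edges. The Laplacian of those edges is
\[
(L_U^+f)_i=\sum_{j\in U:\,w_{ij}>0}w_{ij}(f_i-f_j).
\]
Products of vectors are taken entrywise. The \emph{margin}, or algebraic connectivity, of the subgraph $(U,A)$ is
\[
\lambda_2(U,A)=\min\{Q_A(f)/\Var(f): f\in\R^U \text{ nonconstant}\}.
\]
A single node has margin $+\infty$. The margin may be negative, and a subgraph with positive margin is connected.

\subsection{System, Islanding, and Reconnection Models}

A given set $\V_0\subseteq\V$, possibly empty, consists of faulty nodes whose dynamics are unknown. On a subgraph $(U,A)$ of healthy nodes that is disconnected from the rest, the states $x_i\in\R^p$ obey
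\begin{equation}
\label{eq:dynamics}
m_i\dot x_i=m_i\varphi(x_i)+\sum_{j:(i,j)\in A}w_{ij}(x_j-x_i).
\end{equation}
Here $\varphi$ is locally Lipschitz and satisfies $(x-y)^T(\varphi(x)-\varphi(y))\leq\beta|x-y|^2$ for some $\beta\geq0$ and all $x,y$.

\begin{definition}[Strategy, after \cite{cheng2026}]
A strategy first partitions $\V$ into islands, each of which induces a connected subgraph. The edges between islands form $\E^{\mathrm{cut}}$. Each island is retained or shed, and the union $Z$ of the shed islands must contain $\V_0$. The strategy then reconnects a set $\E^{\mathrm{rec}}\subseteq\E^{\mathrm{cut}}$ of edges that have no endpoint in $Z$. The edges in $\E^{\mathrm{open}}=\E^{\mathrm{cut}}\setminus\E^{\mathrm{rec}}$ are \emph{open}. The \emph{reconnected components} are the components of the graph that remains when $Z$ and the open edges are deleted. The margin of the strategy is the smallest margin of a retained island or a reconnected component.
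\end{definition}

\subsection{Standard Facts}

\begin{lemma}
\label{lem:identities}
Let $f,g,u\in\R^U$ with $u>0$. Then
\begin{align}
Q_U^+(f)&\geq\sum_{i}f_i^2\,\frac{(L_U^+u)_i}{u_i},\label{eq:ground}\\
Q_U^+(fg)&=\sum_i f_i^2g_i(L_U^+g)_i+\sum_{(i,j)}w_{ij}g_ig_j(f_i-f_j)^2,\label{eq:product}
\end{align}
where the last sum is over the positive edges in $\E(U)$.
\end{lemma}
\begin{proof}
Multiply the following relations by $w_{ij}$ and sum over the positive edges:
\begin{align*}
(f_i-f_j)^2-(u_i-u_j)(f_i^2/u_i-f_j^2/u_j)&=u_iu_j(f_i/u_i-f_j/u_j)^2\geq0,\\
(f_ig_i-f_jg_j)^2&=(g_i-g_j)(f_i^2g_i-f_j^2g_j)+g_ig_j(f_i-f_j)^2.\qedhere
\end{align*}
\end{proof}

Since $\Var(f)=\min_{b\in\R}\|f-b\|^2$, any two distinct nodes $i,j$ satisfy
\begin{equation}
\label{eq:twopoint}
\Var(f)\geq\frac{m_im_j}{m_i+m_j}(f_i-f_j)^2 .
\end{equation}

We use two hardness results. The first concerns families of four-element sets. A two-coloring of the elements \emph{splits} a set if the set receives both colors. It is NP-hard to distinguish families in which some coloring splits all sets from those in which every coloring splits at most $9/10$ of them \cite{hastad2001}. The second is that 3SAT remains NP-hard when each variable occurs at most four times \cite{tovey1984}.

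\section{Problem Formulation}
\label{sec:formulation}

This section expresses synchronization as a margin constraint and relaxes the resulting problem to a semidefinite program.

\subsection{Problem Statement}

The following standard observation (cf.\ \cite{wu1995}) shows that the margin is the exact criterion for the class \eqref{eq:dynamics}.

\begin{proposition}
\label{prop:sync}
If $\lambda_2(U,A)>\beta$, then every solution of \eqref{eq:dynamics} satisfies $x_i(t)-x_j(t)\to0$ exponentially for all $i,j\in U$. If $\lambda_2(U,A)\leq\beta$, then some solution with $\varphi(x)=\beta x$ does not synchronize.
\end{proposition}
\begin{proof}
The vector field is one-sided Lipschitz, so solutions exist for all $t\geq0$. Suppose $|U|\geq2$. Let $\bar x$ be the mass-weighted mean state and $W=\sum_im_i|x_i-\bar x|^2$. Because $\sum_im_i(x_i-\bar x)=0$,
\[
\tfrac12\dot W=\sum_im_i(x_i-\bar x)^T(\varphi(x_i)-\varphi(\bar x))-\sum_{(i,j)\in A}w_{ij}|x_i-x_j|^2\leq(\beta-\lambda_2(U,A))W .
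\]
For $\varphi(x)=\beta x$, a mean-zero eigenvector attaining the margin gives a solution proportional to $e^{(\beta-\lambda_2(U,A))t}$.
\end{proof}

Shedding node $i$ costs $c_i>0$, and a reconnected edge is refunded at a rate $r\in[0,1]$. Writing $c(Z)=\sum_{i\in Z}c_i$, the cost of a strategy is
\begin{equation}
\label{eq:cost}
F=c(Z)+|w|(\E^{\mathrm{cut}})-r\,|w|(\E^{\mathrm{rec}})\;\geq\;c(Z)+|w|(\E^{\mathrm{open}}).
\end{equation}
This is the cost $F_1$ of \cite{cheng2026} with $c_{ij}=|w_{ij}|$, $\alpha_0=1$, and $\alpha_1=r$. That paper assumes $0<r<1$, and we also admit the endpoints.

\begin{problem}
\label{prob:main}
Given a network, the set $\V_0$, the prices $c_i$, the rate $r$, and a target $\lambda>0$, all with rational data, find a strategy of minimum cost among those with margin at least $\lambda$.
\end{problem}

Shedding every node is always feasible. Let $\OPT$ denote the minimum cost. An \emph{$(\epsilon,K)$-approximation} is a polynomial-time algorithm that returns a strategy with margin at least $(1-\epsilon)\lambda$ and cost at most $K\cdot\OPT$. By Proposition~\ref{prop:sync}, its output synchronizes in both stages from every initial state whenever $(1-\epsilon)\lambda>\beta$. Our bounds involve
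\[
\Delta=\max\Big\{\lambda,\ \max_i\frac1{m_i}\sum_j|w_{ij}|\Big\},\qquad
\rho=\frac\Delta\lambda,\qquad
\alpha=\max_{i\notin\V_0}\frac{c_i}{m_i}.
\]

\subsection{Optimization Formulation}

We describe a component by the probability distribution proportional to its masses. This makes the margin constraint linear and requires no knowledge of the number of components.

The variables are a vector $y\in\R^{\V}$ with $y\geq0$ and a symmetric, entrywise nonnegative matrix $Y\in\R^{\V\times\V}$. We require
\[
s_i:=\frac1{m_i}\sum_jY_{ij}\leq1\quad(i\in\V),\qquad s_i=0\quad(i\in\V_0).
\]
Node $i$ then has a probability distribution $p_i$ on $\V\cup\{\star\}$, given by $p_i(j)=Y_{ij}/m_i$ and $p_i(\star)=1-s_i$. The symbol $\star$ stands for shedding. Let $d_{ij}=\frac12\sum_k|p_i(k)-p_j(k)|$ be the total variation distance, and note that $|s_i-s_j|\leq d_{ij}$. The relaxation is
\begin{subequations}
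\label{eq:sdp}
\begin{align}
\min_{Y,y}\quad&\Lambda=\sum_ic_i(1-s_i)+\sum_{(i,j)\in\E}|w_{ij}|d_{ij}+\sum_iy_i\\
\text{s.t.}\quad&\sum_{(i,j)\in\E}w_{ij}\frac{s_i+s_j}{2}(f_i-f_j)^2+\sum_iy_if_i^2\geq\frac\lambda2\sum_{i,j\in\V}Y_{ij}(f_i-f_j)^2\quad\text{for all }f\in\R^{\V}.\label{eq:lmi}
\end{align}
\end{subequations}
The objective is convex and piecewise linear, and \eqref{eq:lmi} is a linear matrix inequality.

\begin{lemma}
\label{lem:relaxation}
In polynomial time, one can find either a strategy of cost zero with margin at least $\lambda$, or a rational feasible point of \eqref{eq:sdp} with $\Lambda\leq6\,\OPT$.
\end{lemma}
\begin{proof}
Take an optimal strategy. Set $Y_{ij}=m_im_j/m(C)$ when $i$ and $j$ lie in the same reconnected component $C$, and $Y_{ij}=0$ otherwise. Let $y_i$ be twice the absolute weight of the open edges at $i$. Then $s$ is the indicator of $\V\setminus Z$, and the right side of \eqref{eq:lmi} is $\lambda\sum_C\Var(f|_C)$.

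On the left side, edges inside $Z$ have coefficient zero. The term $\sum_iy_if_i^2$ dominates the absolute contribution of the open edges. The other edges give the energies of the components, so \eqref{eq:lmi} holds. Only open edges have $d_{ij}>0$. By \eqref{eq:cost}, this point has value at most $5\,\OPT$.

If $\V_0=\emptyset$ and each component of $(\V,\E)$ has margin at least $\lambda$, then doing nothing is feasible. This can be tested exactly. Otherwise, $\OPT$ is at least the smallest of the numbers $c_i$ and $|w_{ij}|$, $(i,j)\in\E$, and it suffices to solve \eqref{eq:sdp} to that additive accuracy. Every admissible $Y$ satisfies \eqref{eq:lmi} once $y_i\geq4\Delta m_i$ for all $i$. After imposing $y_i\leq5\Delta m_i$, which keeps the point above, the feasible set is bounded and contains an explicit ball in its free coordinates. The ellipsoid method \cite{gls1988} therefore applies.
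\end{proof}

\section{Rounding and Repair}
\label{sec:rounding}

We round \eqref{eq:sdp} in two steps. The first groups the nodes into candidate islands that would have nearly the target margin if they received a small amount of outside support. The second removes the need for this support. Fix a rational $\epsilon\in(0,1)$, set
\begin{equation}
\label{eq:parameters}
\eta=\epsilon/3,\qquad \delta=\eta/12,
\end{equation}
and fix a rational number $a$ with $\frac12e^{-6/\eta^2}\leq a\leq e^{-6/\eta^2}$.

\subsection{Candidate Islands}

\begin{definition}[Candidate island]
A nonempty set $U\subseteq\V$ is a candidate island with \emph{deficit} $q\in\R^U$, $q\geq0$, if
\begin{equation}
\label{eq:candidate}
Q_U(f)+\sum_{i\in U}q_if_i^2+\lambda\,m(U)\bar f^{\,2}\geq(1-\eta)\lambda\|f\|^2\qquad\text{for all }f\in\R^U .
\end{equation}
Its total deficit is $\kappa_U=\sum_{i\in U}q_i$.
\end{definition}

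\begin{lemma}
\label{lem:clustering}
Given a rational feasible point of \eqref{eq:sdp} with value $\Lambda$, one can find in polynomial time sets $\V_0\subseteq B_0\subseteq B$ and a partition $\mathcal U$ of $\V\setminus B$ into candidate islands, together with their deficits, such that
\begin{equation}
\label{eq:clusterbounds}
c(B_0)\leq\frac\Lambda\delta,\qquad
\lambda\,m(B\setminus B_0)\leq\frac{4\Lambda}\delta,\qquad
|w|\Big(\bigcup_{U\in\mathcal U}\partial U\Big)\leq\frac{5\Lambda}\delta,\qquad
\sum_{U\in\mathcal U}\kappa_U\leq\frac{21\Lambda}\delta .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Removing inconsistent nodes.} Let $\psi_i=\sum_{k\in\V}p_i(k)d_{ik}$. For $k\in\V\cup\{\star\}$ and $t\in(0,1)$, apply \eqref{eq:lmi} to the indicator of $\{i:p_i(k)>t\}$. Integrating over $t$ and summing over $k$ gives
\begin{equation}
\label{eq:poincare}
\lambda\sum_im_i\psi_i\leq2\sum_{(i,j)\in\E}|w_{ij}|d_{ij}+\sum_iy_i\leq2\Lambda .
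\end{equation}
Put $d_{i\star}=1$ and
\[
\phi_i=\sum_{k\in\V\cup\{\star\}}p_i(k)d_{ik}=1-s_i+\psi_i .
\]
Since $d_{ik}\in[0,1]$ and $|d_{ik}-d_{jk}|\leq d_{ij}$, we have $|\phi_i-\phi_j|\leq2d_{ij}$.

For $\tau\in[\delta,2\delta]$, let $B=\{i:\phi_i>\tau\}$ and $B_0=\{i:1-s_i>\tau\}$. Then $\V_0\subseteq B_0\subseteq B$ and $c(B_0)\leq\Lambda/\delta$. For uniform $\tau$, an edge $(i,j)$ lies in $\partial B$ with probability at most $2d_{ij}/\delta$, and a node $i$ lies in $B\setminus B_0$ with probability at most $\psi_i/\delta$. By \eqref{eq:poincare}, some $\tau$ satisfies
\begin{equation}
\label{eq:tau}
|w|(\partial B)+\lambda\,m(B\setminus B_0)\leq4\Lambda/\delta .
\end{equation}
There are only $O(N)$ distinct pairs $(B,B_0)$, so we can find such a $\tau$.

\emph{Grouping the other nodes.} Let $i,j\notin B$. Multiply $d_{ij}\leq d_{ik}+d_{jk}$ by $\min\{p_i(k),p_j(k)\}$ and sum over $k\in\V\cup\{\star\}$. This yields
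\[
d_{ij}(1-d_{ij})\leq\phi_i+\phi_j\leq4\delta .
\]
Hence $d_{ij}\leq1/2$ implies $d_{ij}\leq8\delta\leq1/4$. By the triangle inequality, $d_{ij}\leq1/2$ is an equivalence relation on $\V\setminus B$. Let $\mathcal U$ be its set of classes. Edges between classes have $d_{ij}>1/2$, so their absolute weight is at most $2\Lambda$. With \eqref{eq:tau}, this proves the second and third bounds in \eqref{eq:clusterbounds}. For $i\in U\in\mathcal U$, define
\[
q_i=2y_i+2\sum_{j\in U}|w_{ij}|d_{ij}+2\sum_{j\notin U}|w_{ij}| .
\]
These numbers sum to at most $4\Lambda+20\Lambda/\delta\leq21\Lambda/\delta$.

\emph{Verifying \eqref{eq:candidate}.} Fix $U\in\mathcal U$ and $f\in\R^U$. On $U$ we have $s_i\geq1-2\delta\geq1/2$. We apply \eqref{eq:lmi} to the vector $\tilde f$ that equals $f_i/\sqrt{s_i}$ on $U$ and vanishes elsewhere.

For $i,j\in U$, each of the numbers
\[
\frac{s_i+s_j}{2s_i},\qquad\frac{s_i+s_j}{2s_j},\qquad\frac{s_i+s_j}{2\sqrt{s_is_j}}
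\]
is within $|s_i-s_j|\leq d_{ij}$ of one. Therefore
\[
\Big|\frac{s_i+s_j}2(\tilde f_i-\tilde f_j)^2-(f_i-f_j)^2\Big|\leq2d_{ij}(f_i^2+f_j^2).
\]
An edge from $i\in U$ to $j\notin U$ contributes at most $2|w_{ij}|f_i^2$, and $y_i\tilde f_i^2\leq2y_if_i^2$. The left side of \eqref{eq:lmi} is thus at most $Q_U(f)+\sum_iq_if_i^2$.

For the right side, we use $1\leq(s_is_j)^{-1/2}\leq1+4\delta$ and $\sum_{i,j\in U}Y_{ij}|f_if_j|\leq\|f\|^2$ to obtain
\begin{equation}
\label{eq:rightside}
\frac12\sum_{i,j\in\V}Y_{ij}(\tilde f_i-\tilde f_j)^2=\|f\|^2-\sum_{i,j\in U}Y_{ij}\tilde f_i\tilde f_j\geq(1-4\delta)\|f\|^2-\sum_{i,j\in U}Y_{ij}f_if_j .
\end{equation}
Let $b_i=1-\sum_{j\in U}p_i(j)$, and define a stochastic matrix on $U$ by
\[
T_{ij}=p_i(j)+b_i\,\frac{m_jb_j}{\sum_{k\in U}m_kb_k},
\]
omitting the last term if $b=0$. The matrix $(m_iT_{ij})$ is symmetric, and it exceeds $(Y_{ij})_{i,j\in U}$ by a positive semidefinite matrix.

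Row $i$ of $T$ is obtained from $p_i$ by redistributing the probability outside $U$ according to a fixed distribution. Hence any two rows are within $8\delta$ in total variation. It follows that $T$ contracts $\max_iv_i-\min_iv_i$ by a factor of at most $8\delta$. Every eigenvalue with a nonconstant eigenvector therefore has modulus at most $8\delta$. Since $T$ is self-adjoint for the mass-weighted inner product,
\[
\sum_{i,j\in U}Y_{ij}f_if_j\leq\sum_{i,j\in U}m_iT_{ij}f_if_j\leq m(U)\bar f^{\,2}+8\delta\|f\|^2 .
\]
Substituting into \eqref{eq:rightside} and using $12\delta=\eta$ proves \eqref{eq:candidate}.
\end{proof}

\subsection{Repairing a Candidate Island}

A candidate island may be disconnected or have negative margin. Deleting its weak nodes can weaken their neighbors, and it can remove positive paths that were compensating for negative edges. The next lemma stops both cascades at a price proportional to the total deficit.

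\begin{lemma}
\label{lem:repair}
Let $U$ be a candidate island with a given rational deficit whose total satisfies $\kappa\leq a^2\lambda\,m(U)/2$. In polynomial time, one can find a nonempty set $S\subseteq U$ and a set $R$ of negative edges of $\E(U)$ such that:
\begin{enumerate}
\item[(i)] $m(U\setminus S)\leq4\kappa/(a^2\lambda)$;
\item[(ii)] the positive edges between $S$ and $U\setminus S$ have weight at most $12\sqrt\rho\,\kappa/\eta$;
\item[(iii)] $|w|(R)\leq4\rho\kappa/a^2$, and $R$ contains every negative edge of $\E(U)$ that meets $U\setminus S$;
\item[(iv)] $\lambda_2(S,\E(S)\setminus R)\geq(1-\epsilon)\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

\subsection{Optimization Analysis}

Algorithm~\ref{alg:main} combines the three lemmas.

\begin{algorithm}[ht]
\caption{Islanding and Reconnection by Rounding and Repair}
\label{alg:main}
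\begin{algorithmic}[1]
\State Apply Lemma~\ref{lem:relaxation}. If it gives a strategy of cost zero, return that strategy.
\State Compute $B_0$, $B$, $\mathcal U$, and the deficits by Lemma~\ref{lem:clustering}.
\For{$U\in\mathcal U$}
\State If $\kappa_U\leq a^2\lambda\,m(U)/2$, compute $(S_U,R_U)$ by Lemma~\ref{lem:repair}. Otherwise set $S_U=R_U=\emptyset$.
\EndFor
\State $D\gets\V\setminus(B_0\cup\bigcup_US_U)$
\State If $\alpha\leq\Delta$, set $Z=B_0\cup D$. Otherwise set $Z=B_0$ and make each node of $D$ a retained island.
\State Shed the components of $(Z,\E(Z))$.
\If{the network is cooperative}
\State Retain each nonempty $S_U$ as an island, and reconnect nothing.
\Else
\State Retain each node of $\bigcup_US_U$ as an island, and reconnect $\bigcup_U(\E(S_U)\setminus R_U)$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
Fix a rational $\epsilon\in(0,1)$. Algorithm~\ref{alg:main} runs in deterministic polynomial time and returns a strategy with margin at least $(1-\epsilon)\lambda$. There is a constant $C_\epsilon=\exp(O(\epsilon^{-2}))$ such that its cost $F$ satisfies the following.
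\begin{enumerate}
\item[(a)] If the network is cooperative, then for every $r\in[0,1]$,
\[
F\leq C_\epsilon\big(\sqrt\rho+\min\{\alpha/\lambda,\rho\}\big)\OPT .
\]
In particular, $F\leq2C_\epsilon\sqrt\rho\;\OPT$ when $\alpha\leq\sqrt{\lambda\Delta}$.
\item[(b)] If $r=1$, then $F\leq C_\epsilon\,\rho\;\OPT$ for weights of either sign and arbitrary shedding prices.
\end{enumerate}
\end{theorem}
\begin{proof}
The running time follows from the lemmas. Every retained island and every reconnected component is a single node or a graph $(S_U,\E(S_U)\setminus R_U)$. Here $R_U=\emptyset$ in the cooperative case. The margin bound follows from Lemma~\ref{lem:repair}(iv).

In case (a) nothing is reconnected, and in case (b) reconnection is fully refunded. In both cases, therefore, $F=c(Z)+|w|(\E^{\mathrm{open}})$. Let $\kappa=\sum_U\kappa_U$. A class with $S_U=\emptyset$ has mass less than $2\kappa_U/(a^2\lambda)$. Together with Lemma~\ref{lem:repair}(i) and \eqref{eq:clusterbounds}, this gives
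\[
\lambda\,m(D)\leq4\Lambda/\delta+4\kappa/a^2 .
\]
The set $D$ contains no faulty node. Shedding it costs at most $\alpha\,m(D)$, and opening all edges that meet it costs at most $\Delta\,m(D)$. The algorithm takes the option with the smaller bound.

Every other open edge meets some $S_U$. Such an edge leaves $U$, or is a positive edge from $S_U$ to $U\setminus S_U$, or belongs to $R_U$. Hence
\[
F\leq\frac{6\Lambda}\delta+\frac{12\sqrt\rho\,\kappa}\eta+\min\Big\{\frac\alpha\lambda,\rho\Big\}\Big(\frac{4\Lambda}\delta+\frac{4\kappa}{a^2}\Big)+\sum_U|w|(R_U).
\]
The last sum vanishes in case (a) and is at most $4\rho\kappa/a^2$ in case (b). Substituting $\kappa\leq21\Lambda/\delta$ and $\Lambda\leq6\,\OPT$, and using $\rho\geq1$, completes the proof.
\end{proof}

\begin{remark}
When $r=1$, isolating and then reconnecting the surviving nodes is free, and Algorithm~\ref{alg:main} uses this. Case (b) thus describes an operator who pays only for the edges left open and may leave an edge open inside a component. Since Proposition~\ref{prop:sync} holds from every state, such an operator can also switch directly to the final network.
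\end{remark}

\section{Hardness of Approximation}
\label{sec:hardness}

We first show that the orders $\sqrt\rho$ and $\rho$ in Theorem~\ref{thm:algorithm} cannot be improved. We then treat signed networks with a partial refund.

\subsection{Matching Lower Bounds}

\begin{theorem}
\label{thm:tight}
Assume $\mathrm P\neq\mathrm{NP}$. Fix rationals $r\in[0,1]$ and $\epsilon\in(0,1)$, and let $\rho_0$ be any constant that is sufficiently large in terms of $\epsilon$. Even when $\V_0=\emptyset$ and $c_i=\lambda m_i$ for all $i$, Problem~\ref{prob:main} has
\begin{enumerate}
\item[(a)] no $\big(\epsilon,(1-\epsilon)\sqrt{\rho_0}/2000\big)$-approximation on cooperative networks with $\rho\leq\rho_0$;
\item[(b)] no $\big(\epsilon,(1-\epsilon)\rho_0/5000\big)$-approximation on signed networks with $\rho\leq\rho_0$;
\item[(c)] no $(0,2^N)$-approximation on cooperative networks with $\rho\leq12$.
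\end{enumerate}
\end{theorem}
\begin{proof}
Take $\lambda=1$ and $c_i=m_i$. Let $\nu$ be the margin required of the output, so $\nu=1-\epsilon$ in (a) and (b), and $\nu=1$ in (c). Let $\gamma=\nu/4$, and let $\ell\geq50/\nu$ be an integer. Consider a family of $n$ four-element sets in which element $x$ occurs $n_x\geq1$ times.

\emph{Construction.} There are two roots $o_1,o_2$, each of mass $\ell^2n$. Each element $x$ is a node of mass $n_x$, joined to each root with weight $3n_x$. For each set $J$ and each side $k\in\{1,2\}$, there is a \emph{load} $t_{J,k}$, joined with weight $3$ to each element of $J$. The load is also attached to $o_k$ by its own \emph{link}, which depends on the case.
\begin{enumerate}
\item[(a)] The load has mass $1$. The link is a path of $\ell$ edges of weight $\ell\gamma$, whose interior nodes have mass $\gamma/\ell$.
\item[(b)] The load has mass $1$. The link consists of a direct edge of weight $-\ell\gamma$ and a parallel path of two edges of weight $2(\ell+1)\gamma$. The interior node has mass $\gamma$.
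\item[(c)] The load has mass $\ell$. The link is one edge of weight $\ell-1$.
\end{enumerate}
Comparing degrees with masses gives $\rho\leq2\ell^2$, $\rho\leq5\ell$, and $\rho\leq12$, respectively. Every link edge has absolute weight at least $\omega$, where $\omega=\ell\gamma$ in (a) and (b), and $\omega=\ell-1$ in (c).

We need two properties of a link with load $t$. First, if $f$ vanishes at the root, then the energy on the link is at least
\begin{equation}
\label{eq:link}
(m_t-1)f_t^2+\sum_{j\text{ interior}}m_jf_j^2 .
\end{equation}
In (a), Cauchy--Schwarz bounds the energy below by $\gamma f_j^2$ for every interior $j$, and the interior mass is less than $\gamma$. In (b), the energy equals $\gamma f_t^2+(\ell+1)\gamma(2f_j-f_t)^2\geq2\gamma f_j^2$. In (c), equality holds.

Second, some function on the link equals $0$ at the root and $1$ at the load, and has energy $\gamma$ in (a) and (b), and $\ell-1$ in (c). Linear interpolation along the path gives such a function. By \eqref{eq:twopoint}, any extension of it has variance at least $1/2$ in (a) and (b), and at least $\ell^2/(\ell+1)>\ell-1$ in (c). In each case, the link energy is less than $\nu$ times that variance.

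\emph{All sets can be split.} Take a splitting with colors $1$ and $2$. Let island $k$ consist of $o_k$, the elements of color $k$, and the loads of side $k$ with their links. Retain both islands and reconnect nothing. The cost is $24n$.

Let $f$ be a function on island $k$, shifted to vanish at $o_k$. Each load $t$ has an adjacent element $x(t)$ in the island, and $f_t^2\leq2(f_t-f_{x(t)})^2+2f_{x(t)}^2$. An element $x$ is chosen by at most $n_x$ loads, so
\[
\sum_xn_xf_x^2+\sum_tf_t^2\leq3\sum_xn_xf_x^2+2\sum_t(f_t-f_{x(t)})^2 .
\]
The right side is at most the energy outside the links. Adding \eqref{eq:link} for each link shows that the energy of $f$ is at least $\|f\|^2\geq\Var(f)$. Hence $\OPT\leq24n$.

\emph{At most $9/10$ of the sets can be split.} We show that every strategy with margin at least $\nu$ costs at least $\omega n/10$. This is clear if a root is shed, so suppose that neither is.

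The roots lie in different reconnected components. Otherwise, consider on their common component the indicator of $o_1$ together with the loads and link interiors of side $1$. Its energy is at most $24n$ and its variance is at least $\ell^2n/2$, so the margin is at most $48/\ell^2<\nu$.

Give an element color $1$ if it lies in the component of $o_1$, and color $2$ otherwise. At least $n/10$ sets $J$ are not split. For each of them, there is a side $k$ such that no element of $J$ lies in the component of $o_k$. Suppose the link of $t_{J,k}$ had no open edge. Then it would lie in that component, and the other edges at the load would be open. The function from the second property, extended by zero, would show that the margin is less than $\nu$. Hence at least $n/10$ links contain an open edge, and \eqref{eq:cost} gives the claim.

An approximation with ratio below $\omega/240$ would distinguish the two cases. The three statements follow by taking $\ell=\lfloor\sqrt{\rho_0/2}\rfloor$, $\ell=\lfloor\rho_0/5\rfloor$, and $\ell=250\cdot2^N$. In (c), the number $N$ does not depend on $\ell$, and $\ell$ has $O(N)$ bits.
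\end{proof}

\subsection{Signed Networks with a Partial Refund}

When $r<1$, a negative edge can be opened only by paying to separate its endpoints in the first stage. This separation may leave another negative edge uncompensated. The next reduction repeats the effect along a long chain.

\begin{theorem}
\label{thm:partial}
Assume $\mathrm P\neq\mathrm{NP}$, and fix $\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each fixed $r<1$, no polynomial-time algorithm for Problem~\ref{prob:main} always returns a strategy with nonnegative margin and cost at most $N^{1-\zeta}\,\OPT$, even when $\rho\leq73$ and $\V_0=\emptyset$.
\item[(b)] Consider Problem~1 of \cite{cheng2026}, in which stability means convergence to the origin, with fixed $0<\alpha_1<\alpha_0$. It has no polynomial-time $N^{1-\zeta}$-approximation. This holds even with unit node and edge prices, initial states in the unit ball, and dynamics $\dot x_i=-x_i-\sum_jw_{ij}(x_i-x_j)$ with integer weights in $[-40,4]$.
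\end{enumerate}
\end{theorem}
\begin{proof}
Take a 3SAT formula with $n$ clauses in which each variable occurs at least once and at most four times. Fix an integer $K>2/\zeta$, and let $\ell=n^K$.

\emph{Construction.} Each literal is a node, and complementary literals are joined with weight $-40$. Each clause has a chain of node pairs $(u_k,v_k)$, $0\leq k\leq\ell$. Both nodes of a pair are joined with weight $4$ to both nodes of the next pair. The nodes $u_0$ and $v_0$ are also joined with weight $4$ to each literal of the clause. The edge $(u_k,v_k)$ has weight $-6$ for $k=0$, weight $-8$ for $0<k<\ell$, and weight $-4$ for $k=\ell$. Finally, a root $o$ is joined to every other node with weight $1$. Thus $N=O(n^{K+1})$.

For (a), the root has mass $N$, all other masses and all prices $c_i$ equal $1$, and $\lambda=1$. Then $\rho\leq73$.

\emph{The formula is satisfiable.} Make each false literal its own island, and let the other nodes form one island $I$. The cost is $O(n)$. For $f\in\R^I$ and a given chain, write $e_k=f_{u_k}-f_{v_k}$. The four edges between pairs $k$ and $k+1$ have energy at least $4(e_k^2+e_{k+1}^2)$. The two edges from a true literal to pair $0$ have energy at least $2e_0^2$. These terms cancel all negative edges of the chain. Therefore
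\[
Q_I(f)\geq\sum_{i\in I\setminus\{o\}}(f_i-f_o)^2\geq\Var(f).
\]
So $I$ has margin at least $1$ in (a). In (b), an island $U$ is stable exactly when $Q_U(f)+\sum_if_i^2$ is positive definite, so all the islands are stable.

\emph{The formula is unsatisfiable.} In (a), take any strategy with nonnegative margin. In (b), take any feasible solution, and regard its unstable islands as shed. Let $I$ be the first-stage island that contains $o$.

If $I$ is shed, then each other node is shed or has its edge to $o$ cut. The refund is partial, so the cost is $\Omega(N)$.

Suppose now that $I$ is retained. In both problems,
\begin{equation}
\label{eq:necessary}
Q_I(f)+\sum_{i\in I}f_i^2\geq0\qquad\text{for all }f\in\R^I .
\end{equation}
The island cannot contain complementary literals, since the indicator of one of them would have energy at most $1+32-40=-7$. As the formula is unsatisfiable, some clause has no literal in $I$.

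We claim that no pair in the chain of this clause is contained in $I$. Otherwise, let $k$ be the first such pair, and let $f$ equal $1$ at $u_k$, $-1$ at $v_k$, and $0$ elsewhere. The root edges contribute $2$ to its energy, and every other common neighbor of $u_k$ and $v_k$ in $I$ contributes $8$. There are at most two such neighbors if $k=0$, three if $0<k<\ell$, and one if $k=\ell$. The negative edge contributes $-24$, $-32$, and $-16$, respectively. In every case $Q_I(f)\leq-6$, which contradicts \eqref{eq:necessary}.

At least $\ell+1$ root edges are therefore cut in the first stage. Each costs at least $1-r$ in (a) and $\alpha_0-\alpha_1$ in (b), whether or not it is reconnected. The costs in the two cases differ by a factor $\Omega(n^{K-1})$. This exceeds $N^{1-\zeta}$ for large $n$, because $K-1>(K+1)(1-\zeta)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We studied islanding and reconnection under a synchronization margin, with a fixed relative slack in the margin and edge prices equal to absolute weights. Unless $\mathrm P=\mathrm{NP}$, the best ratio has order $\sqrt\rho$ for cooperative networks with $\alpha\leq\sqrt{\lambda\Delta}$, and order $\rho$ for signed networks with a full refund. With signed weights and a fixed partial refund, no ratio $N^{1-\zeta}$ is possible.

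Three questions remain open. For cooperative networks with unrestricted shedding prices, we only place the best ratio between the orders $\sqrt\rho$ and $\rho$. We do not know whether $C_\epsilon$ can be made polynomial in $1/\epsilon$. Finally, the algorithmic guarantees do not cover directed couplings, nonidentical node dynamics, or the sinusoidal couplings of swing equations.

\appendix[Proof of Lemma~\ref{lem:repair}]

We solve one quadratic program for a function $h$. We delete the nodes where $h$ is large and open the negative edges wherever $h$ is positive. We then show that an eigenvector with too small an eigenvalue would be concentrated where $h$ is small. It could therefore be turned into a function that violates \eqref{eq:candidate}.

\emph{Step 1: The quadratic program.} Let $\mu=(1-2\eta)\lambda>0$, and let $h$ maximize
\[
\Phi(h)=\mu\|h\|^2-Q_U^+(h)-\lambda\,m(U)\bar h^2+\sum_iq_i(4h_i-h_i^2)-2\lambda a\sum_im_ih_i
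\]
over $[0,1]^U$. Since $Q_U^+\geq Q_U$, inequality \eqref{eq:candidate} shows that the quadratic part of $\Phi$ is at most $-\eta\lambda\|h\|^2$. Thus $\Phi$ is strictly concave, and $h$ can be computed exactly in polynomial time \cite{kozlov1980}.

From $\Phi(h)\geq\Phi(0)=0$ we obtain
\[
\eta\lambda\|h\|^2+2\lambda a\sum_im_ih_i\leq4\kappa,\qquad Q_U^+(h)\leq\mu\|h\|^2+4\kappa .
\]
With the hypothesis on $\kappa$, these give
\begin{equation}
\label{eq:hbounds}
\|h\|^2\leq\frac{4\kappa}{\eta\lambda},\qquad
Q_U^+(h)\leq\frac{4\kappa}\eta,\qquad
\sum_im_ih_i\leq\frac{2\kappa}{a\lambda},\qquad
\bar h\leq a .
\end{equation}
The partial derivative
\[
\tfrac12\partial_i\Phi(h)=m_i(\mu h_i-\lambda\bar h-\lambda a)+q_i(2-h_i)-(L_U^+h)_i
\]
is nonpositive where $h_i<1$ and nonnegative where $h_i>0$. The first fact gives
\begin{equation}
\label{eq:super}
(L_U^+h)_i\geq m_i(\mu h_i-2\lambda a)+q_i\qquad\text{if }h_i<1 .
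\end{equation}
Sum the second over $P=\{i:h_i>0\}$. Since $\sum_{i\in P}(L_U^+h)_i\geq0$, we get $\lambda a\,m(P)\leq\lambda\sum_im_ih_i+2\kappa\leq4\kappa/a$. That is,
\begin{equation}
\label{eq:support}
m(P)\leq4\kappa/(a^2\lambda).
\end{equation}

\emph{Step 2: The sets $S$ and $R$.} For $t\in[1/2,1]$, let $\sigma(t)$ be the weight of the positive edges of $\E(U)$ that leave $\{i:h_i<t\}$. By Cauchy--Schwarz and \eqref{eq:hbounds},
\[
\int_{1/2}^1\sigma(t)\,dt\leq\int_{1/2}^12t\,\sigma(t)\,dt\leq\sum_{(i,j)\in\E(U):\,w_{ij}>0}w_{ij}|h_i^2-h_j^2|\leq\sqrt{Q_U^+(h)\cdot2\Delta\|h\|^2}\leq\frac{6\sqrt\rho\,\kappa}\eta .
\]
Choose $t\in[1/2,1]$ minimizing $\sigma$, and let $S=\{i:h_i<t\}$. This proves (ii). The set $S$ is nonempty because $\bar h\leq a<1/2$.

Let $R$ consist of the negative edges of $\E(U)$ that meet $P$. Since $U\setminus S\subseteq P$ and $|w|(R)\leq\Delta\,m(P)$, inequality \eqref{eq:support} proves (i) and (iii).

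For (iv), let $A=\E(S)\setminus R$ and suppose, for a contradiction, that
\[
\theta:=\lambda_2(S,A)\leq(1-3\eta)\lambda=\mu-\eta\lambda .
\]
Let $g\in\R^S$ attain the margin, with mean zero and $\|g\|=1$. Then $\sum_{j:(i,j)\in A}w_{ij}(g_i-g_j)=\theta m_ig_i$ for every $i\in S$. No negative edge of $A$ meets $P$, so
\begin{equation}
\label{eq:eigen}
(L_S^+g)_i=\theta m_ig_i\qquad\text{for }i\in S\cap P .
\end{equation}

\emph{Step 3: The eigenvector is small where $h$ is large.} In this step, node sums run over $S$ and edge sums run over the positive edges of $\E(S)$. Define
\[
u_i=h_i+a,\qquad z_i=\log(u_i/a),\qquad b_i=(L_S^+u)_i/u_i,\qquad X=\|zg\| .
\]
The function $z$ is nonnegative and vanishes outside $P$. Since $h_j>h_i$ for $i\in S$ and $j\in U\setminus S$, we have $(L_S^+u)_i\geq(L_U^+h)_i$. Hence \eqref{eq:super} gives
\begin{equation}
\label{eq:potential}
b_i\geq m_i(\mu-3\lambda e^{-z_i})\geq-3\lambda m_i .
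\end{equation}

The inequality $g_i^2-g_j^2\leq2g_i(g_i-g_j)$ gives $(L_S^+g^2)_i\leq2g_i(L_S^+g)_i$. By symmetry of $L_S^+$, equation \eqref{eq:eigen}, and Cauchy--Schwarz,
\begin{equation}
\label{eq:subharmonic}
\sum_ig_i^2(L_S^+z)_i=\sum_iz_i(L_S^+g^2)_i\leq2\theta\sum_im_iz_ig_i^2\leq2\lambda X .
\end{equation}
Let $\chi(x)=e^x-1-x\geq0$. Since $u_j/u_i=e^{z_j-z_i}$,
\[
(L_S^+z)_i=b_i+\sum_{j\in S:\,w_{ij}>0}w_{ij}\,\chi(z_j-z_i).
\]
The formula $\chi(\pm x)=x^2\int_0^1(1-v)e^{\pm vx}\,dv$ and Cauchy--Schwarz give $\chi(x)\chi(-x)\geq x^4/4$. Hence $g_i^2\chi(x)+g_j^2\chi(-x)\geq|g_ig_j|x^2$. Together with \eqref{eq:potential} and \eqref{eq:subharmonic}, this yields
\begin{equation}
\label{eq:gradient}
\sum_{(i,j)}w_{ij}|g_ig_j|(z_i-z_j)^2\leq2\lambda X+3\lambda .
\end{equation}

We now bound $Q_S^+(zg)$ from both sides. By \eqref{eq:product}, \eqref{eq:eigen}, and \eqref{eq:gradient},
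\[
Q_S^+(zg)\leq\theta X^2+2\lambda X+3\lambda .
\]
By \eqref{eq:ground}, \eqref{eq:potential}, and the bound $3x^2e^{-x}\leq2$ for $x\geq0$,
\[
Q_S^+(zg)\geq\sum_ib_iz_i^2g_i^2\geq\mu X^2-2\lambda .
\]
Since $\mu-\theta\geq\eta\lambda$, we obtain $\eta X^2\leq2X+5$. As $\eta<1/3$, it follows that $X\leq3/\eta$. By concavity of the logarithm, $z_i\geq h_i\log(1+1/a)\geq6h_i/\eta^2$. Therefore
\begin{equation}
\label{eq:decay}
\|hg\|\leq\eta/2 .
\end{equation}

\emph{Step 4: A test function on $U$.} Extend $g$ by zero to $U$. Let $\xi_i=\max\{0,1-h_i/t\}$ and $f=\xi g$. Since $0\leq1-\xi_i\leq2h_i$, inequality \eqref{eq:decay} gives $\|f-g\|\leq\eta$. As $g$ has mean zero and norm one,
\begin{equation}
\label{eq:testnorm}
\|f\|\geq1-\eta,\qquad m(U)\bar f^{\,2}\leq\eta^2 .
\end{equation}
We have $\xi_j\geq1-h_j/t$ on $U$, with equality on $S$. Thus \eqref{eq:super} gives, for $i\in S$,
\[
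(L_U^+\xi)_i\leq-(L_U^+h)_i/t\leq4\lambda am_i-q_i .
\]
Apply \eqref{eq:product} with $(g,\xi)$ in place of $(f,g)$. Since $0\leq\xi\leq1$ and $\xi$ vanishes outside $S$,
\[
Q_U^+(f)\leq\sum_{i\in S}g_i^2\xi_i(4\lambda am_i-q_i)+Q_S^+(g)\leq4\lambda a-\sum_{i\in U}q_if_i^2+Q_S^+(g).
\]
A negative edge of $\E(U)$ outside $R$ has $h=0$ at both endpoints. It therefore belongs to $A$ and contributes equally to $Q_U(f)$ and $Q_A(g)$. The edges of $R$ contribute nonpositively to $Q_U(f)$. Hence
\[
Q_U(f)+\sum_{i\in U}q_if_i^2\leq Q_A(g)+4\lambda a=\theta+4\lambda a .
\]
Combining this with \eqref{eq:candidate} and \eqref{eq:testnorm} gives
\[
\theta/\lambda\geq(1-\eta)^3-\eta^2-4a\geq1-3\eta+\eta^2-4a>1-3\eta,
\]
because $a\leq e^{-6/\eta^2}\leq\eta^2/6$. This contradicts the assumption on $\theta$. Since $3\eta=\epsilon$, statement (iv) follows. \hfill$\square$

\end{document}
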